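# Hadamard gates in universal quantum polar coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum polar codes are encoded by CNOT gates, with inputs frozen in the amplitude or phase basis. The alignment that makes classical polar codes universal also consists of CNOT gates. We ask how many other single-qubit gates an encoder needs in order to work for every qubit-input channel with symmetric coherent information at least $I$.

For a receiver who knows the channel, and any fixed output dimension $d\ge6$, we determine the exact trade-off between this number and the rate. Without such gates the best rate is $\max\{0,2I-1\}$, even as a net rate with entanglement assistance. Hence no alignment by CNOT gates is universal. Rate $I$ requires $(1-I)/2$ gates per channel use, and that many Hadamard gates suffice. In between, the trade-off is piecewise linear and depends on $\lfloor 1/I\rfloor$.

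Every point of the trade-off is approached by polar codes with an inner code of fixed size. These have complexity $O(n\log n)$ for encoding and decoding, and consume entanglement at vanishing rate.

## 1 Introduction

A code is *universal* if it works for all channels of a given quality, so that the sender need not know which of them is in use. Polar codes [1] are designed for one channel, but they can be made universal by *aligning* several blocks with additional CNOT gates [2] (see also [3]). This remains true for classical-quantum channels [4].

For quantum communication, polar codes achieve the symmetric coherent information of any single qubit-input channel [5, 6, 7]. Hirche [8] showed that they also handle compound channels whose members are ordered by degradation. He left the general case open, and identified the joint alignment of amplitude and phase as the obstacle.

All of these encoders, aligned or not, produce CSS codes. A CSS code divides its checks between amplitude and phase in advance, while the coherent information bounds only the total noise. This suggests the question of the present work: **how many gates that mix amplitude and phase does a universal encoder need?**

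We allow CNOT gates, Pauli gates, and preparations and measurements in the two bases for free, and count all other single-qubit gates. Theorem 1 gives the exact answer at every rate, for an informed receiver and a fixed output dimension $d\ge6$. For example, if $I\ge1/2$, the best rate with $\alpha$ gates per channel use is
$$\min\{I,\ 2I-1+2\alpha\}.$$
For $I<1/2$ our optimal codes use $\lfloor1/I\rfloor$ CSS blocks tuned to different mixtures of amplitude and phase noise. A block may fail on the actual channel, and an outer code with few Hadamard gates collects what survives.

Universal codes with unrestricted encoders are known [9, 10], as is polarization by general Clifford gates [11]. CSS circuits have been studied as free operations in magic state distillation [12], and capacities with restricted codes have been studied for a known channel [13, 14]. To our knowledge the trade-off considered here has not been investigated. Its endpoint $\alpha=0$ is close to known facts. Rates of this form appear for CSS codes on Pauli channels [15], and for unassisted CSS codes the matching bound can be derived from the erasure capacity [16].

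Several ideas in the proofs come from earlier work. We avoid simultaneous smoothing by the decomposition of Colomer and Winter [17] and of Cheng, Gao and Berta [18]. The converse counts lost stabilizers as in [19], uses a form of the cleaning lemma [20], and relies on the convexity of expected dimensions, as in [21].

The work is organized as follows. Section 2 fixes the model and states the rate region. Section 3 proves achievability and Section 4 the converse. Section 5 adds polarization, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Logarithms are binary, $y_+=\max\{y,0\}$, and $\pi$ denotes a maximally mixed state. The amplitude and phase bases are the eigenbases of $Z$ and $X$.

For a channel $\mathcal N$, let $\psi^{ABE}$ be the result of sending half of a maximally entangled state through an isometric extension. The *symmetric coherent information* is
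$$I(\mathcal N)=I(A\rangle B)_\psi=H(A|E)_\psi .$$

We identify a Pauli string $X^xZ^z$, up to phase, with $(x,z)\in\mathbb F_2^{2n}$. A *CSS code* is a joint eigenspace of the operators $X^x$, $x\in S_X$, and $Z^z$, $z\in S_Z$, where $S_X$ and $S_Z$ are orthogonal subspaces of $\mathbb F_2^n$. It has $n-\dim S_X-\dim S_Z$ logical qubits.

We will use five known facts.

**(F1)** [22] If $A$ is a qubit, then $H(X|E)+H(Z|E)\ge1+H(A|E)$, where $X$ and $Z$ denote the outcomes of the two measurements.

**(F2)** [23] For every $q$ and $\delta>0$ there are $\gamma>0$ and $n_0$ with the following property. For $n\ge n_0$ and every state $\rho^{AE}$ in which $A$ has $q$ qubits, there are a state $\sigma$ on $E^n$ and a subnormalized state $\tilde\rho$ with
$$\|\tilde\rho-\rho^{\otimes n}\|_1\le2^{-\gamma n},\qquad \tilde\rho\le2^{-n(H(A|E)-\delta)}\,\mathbb 1\otimes\sigma .$$

**(F3)** [24] If $Y$ is Hermitian and supported on the support of $\omega\ge0$, then $\|Y\|_1^2\le\operatorname{tr}\omega\cdot\|\omega^{-1/4}Y\omega^{-1/4}\|_2^2$.

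**(F4)** [25] If $A$ has $n$ qubits, then $|H(A|E)_\rho-H(A|E)_\sigma|\le n\|\rho-\sigma\|_1+2$.

**(F5)** [26] If $\psi^{KBE}$ is pure and $\|\psi^{KE}-\pi^K\otimes\omega^E\|_1\le\epsilon$ for some state $\omega$, then a channel on $B$ produces the maximally entangled state with $K$, with fidelity at least $1-\epsilon$.

### 2.2 Compound channels and codes

Fix $d\ge6$. A *compound channel* is a nonempty set of channels from one qubit to $\mathbb C^d$. For $0<I<1$, let $\mathcal C(I)$ consist of all such channels with $I(\mathcal N)\ge I$.

In an $(n,k,c,t)$ *code*, the sender holds $k$ qubits that are maximally entangled with a reference $K$, and shares $c$ ebits with the receiver. She performs a finite sequence of the following operations, chosen adaptively and possibly at random:

- preparation or measurement of a qubit in the amplitude or phase basis,
- CNOT and Pauli gates,
- arbitrary single-qubit unitaries, at most $t$ of them in every run.

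She then sends $n$ qubits through $\mathcal N^{\otimes n}$. The receiver knows $\mathcal N$, as in [8]. He is also given the *record* of her random choices and measurement outcomes, and he may use any decoder. The *error* is one minus the entanglement fidelity. The schemes of [5, 6, 7] have $t=0$, and so does any alignment of them by CNOT gates.

A code is *plain* if $c=0$ and the encoder is a fixed circuit of CNOT gates, Pauli gates and $t$ Hadamard gates, acting on the message and on qubits prepared in $|0\rangle$ or $|+\rangle$. It needs no record.

A pair $(R,\alpha)$ of nonnegative numbers is *achievable* for a compound channel if there are codes with $n\to\infty$,
$$\liminf\frac{k-c}{n}\ge R,\qquad\limsup\frac tn\le\alpha ,$$
and error tending to zero uniformly over the set. Achievable pairs form a closed set.

Put
$$m=\lfloor1/I\rfloor,\qquad\theta=1-mI,\qquad w=I-\theta>0 .$$

**Theorem 1.** *A pair $(R,\alpha)$ is achievable for $\mathcal C(I)$ if and only if*
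$$R\le I\qquad\text{and}\qquad 2\alpha\ \ge\ \kappa(R):=(m-1)R+\frac{\theta}{1-I}\,(mR-w)_+ .\tag{1}$$
*Every such pair is achieved by plain codes. The converse holds already for a subset of at most $2m$ channels.*

The graph of $\kappa$ joins the points
$$(0,0),\qquad\Big(\frac wm,\ \frac{(m-1)w}{m}\Big),\qquad(I,\ 1-I)\tag{2}$$
by straight lines. For $I=2/5$, for instance, rate $1/10$ costs $1/20$ gates per channel use. Running a code of full rate on a quarter of the channel uses would cost $3/40$.

Both halves of the proof divide $[0,1]$ into consecutive intervals $\Gamma_0,\Lambda_1,\Gamma_1,\dots,\Lambda_m,\Gamma_m$, where
$$\Gamma_j=[jI,\ jI+\theta],\qquad\Lambda_j=[jI-w,\ jI].\tag{3}$$

## 3 Universal codes

In this section we build codes in two stages. The outer stage contains all Hadamard gates. The inner stage is a CSS code whose purpose is to reduce their number.

### 3.1 Decoupling with CNOT circuits

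Expand an operator on $A^nE^n$ as $\sum_PP\otimes Y_P$, with $P$ running over Pauli strings. For a set $\mathcal P$ of strings, let $\Pi_{\mathcal P}$ be the map that keeps only the terms with $P\in\mathcal P$. If $\mathcal P$ is a subspace, then $\Pi_{\mathcal P}$ is a channel, namely the average of the conjugations by all strings that commute with $\mathcal P$. In particular $\Pi_0$ replaces $A^n$ by $\pi$.

**Lemma 2.** *For every $q$ and $\delta>0$ there are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\rho^{AE}$ be a state in which $A$ has $q$ qubits. Let $\mathcal P$ be a random set of strings such that $\Pi_{\mathcal P}$ increases the trace norm by a factor of at most $4$, and*
$$\Pr[P\in\mathcal P]\le8\cdot2^{n(H(A|E)-q-\delta)}\quad\text{for all }P .$$
*Then $\mathbb E\|\Pi_{\mathcal P}(\rho^{\otimes n})\|_1\le2^{-\gamma n}$.*

*Proof.* Take $\tilde\rho$ and $\sigma$ from (F2) with $\delta/2$, and write $\|Y\|_\sigma=\|\sigma^{-1/4}Y\sigma^{-1/4}\|_2$. Then $\|\tilde\rho\|_\sigma^2\le2^{-n(H(A|E)-\delta/2)}$. The terms of the Pauli expansion are orthogonal for this norm, so (F3) gives
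$$\mathbb E\|\Pi_{\mathcal P}\tilde\rho\|_1^2\le2^{qn}\max_P\Pr[P\in\mathcal P]\ \|\tilde\rho\|_\sigma^2\le8\cdot2^{-n\delta/2}.$$
Replacing $\tilde\rho$ by $\rho^{\otimes n}$ changes the trace norm by at most $4\|\tilde\rho-\rho^{\otimes n}\|_1$. ∎

A *random CNOT circuit* on $n\ge2$ qubits is the map $|y\rangle\mapsto|Gy\rangle$, with $G$ uniform in $\mathrm{GL}(n,\mathbb F_2)$. It sends the string $(x,z)$ to $(Gx,G^{-T}z)$, which is uniform on its orbit.

The nontrivial strings with $z=0$, called $X$-type, form one orbit of size $2^n-1$. So do the $Z$-type strings, which have $x=0$. The remaining *mixed* strings form two orbits according to $x\cdot z$, each of size at least $4^n/8$. Hence the image $\mathcal P$ of a fixed set $\mathcal P_0$ satisfies
$$\Pr[P\in\mathcal P]\le\begin{cases}\#\{\text{strings of the type of }P\text{ in }\mathcal P_0\}/(2^n-1)&P\text{ of }X\text{- or }Z\text{-type},\\ 8\,|\mathcal P_0|/4^n&P\text{ mixed}.\end{cases}\tag{4}$$

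Our codes freeze some inputs of such a circuit in a uniformly random joint eigenstate $|f\rangle$ of commuting real Pauli strings. Let $\mathcal S$ be the resulting stabilizer, and $\mathcal S^\perp$ the strings commuting with it. Let $\psi_f$ be the state of reference, receiver and environment when code $f$ is used.

The encoding isometries are real, so projecting $A^n$ in $\psi^{\otimes n}$ onto code $f$ produces $\psi_f$, and all $f$ are equally likely. Up to a unitary on $A^n$ we therefore have, for $\Psi=(\psi^{AE})^{\otimes n}$,
$$\Pi_{\mathcal S^\perp}\Psi=\mathbb E_f\,|f\rangle\langle f|\otimes\psi_f^{KE^n},\qquad\Pi_{\mathcal S}\Psi=\mathbb E_f\,|f\rangle\langle f|\otimes\pi^K\otimes\psi_f^{E^n}.\tag{5}$$

### 3.2 Achieving the coherent information

We add one kind of frozen input to those of the polar scheme. A *Hadamard pair* is a joint eigenstate of $X\otimes Z$ and $Z\otimes X$. It is obtained from $|+\rangle|0\rangle$ by a CNOT gate, one Hadamard gate and Pauli gates.

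**Proposition 3.** *Let $\mathcal M$ be a channel with $q$ input qubits, let $\delta>0$, and let $k+2t=qL$. Apply a random CNOT circuit to $k$ message qubits and $t$ random Hadamard pairs, and send the result through $\mathcal M^{\otimes L}$. If $k\le L(I(\mathcal M)-\delta)$, then the expected error under optimal decoding is at most $2^{-\gamma L}$ for $L\ge L_0$. Here $\gamma>0$ and $L_0$ depend only on $q$ and $\delta$.*

*Proof.* On a pair, the strings commuting with $X\otimes Z$ and $Z\otimes X$ are these two, the identity and $Y\otimes Y$. Before the circuit, $\mathcal S^\perp$ thus has $2^{qL+k}$ elements, with only $2^k-1$ of $X$-type and $2^k-1$ of $Z$-type. By (4), each string lies in $\mathcal P=\mathcal S^\perp\setminus\{0\}$ with probability at most $8\cdot2^{k-qL}$.

Lemma 2 now applies to $\Pi_{\mathcal P}=\Pi_{\mathcal S^\perp}-\Pi_0$. By (5) it bounds the expectation of $\|\psi_f^{KE^L}-\pi^K\otimes(\psi^E)^{\otimes L}\|_1$, and (F5) supplies the decoder. ∎

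For $q=1$ this gives the last point in (2). In general, the Hadamard count is half the difference between the number of input qubits and the number of message qubits. The inner stage will lower this difference.

### 3.3 The coherent information behind a CSS code

For a qubit-input channel with $I(\mathcal N)\ge0$, put $u=1-H(X|E)_\psi$ and $v=H(Z|E)_\psi$. We define the *window* of the channel as
$$J(\mathcal N)=[u,\ u+I(\mathcal N)].$$
By (F1), $J(\mathcal N)\subset[u,v]\subset[0,1]$.

We describe CSS codes by intervals too. Given $J=[y_1,y_2]\subset[0,1]$, let $n_i=\lfloor y_in\rfloor$. Freeze $n_1$ inputs in the amplitude basis and $n-n_2$ inputs in the phase basis, with random values $f$. Apply a random CNOT circuit $G$ and then $\mathcal N^{\otimes n}$, and include $G$ and $f$ in the output. This defines a channel $\mathcal N_{J,n}$ on $n_2-n_1$ qubits.

**Proposition 4.** *For fixed $J$, and uniformly over qubit-input channels with $I(\mathcal N)\ge0$,*
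$$I(\mathcal N_{J,n})\ge n\,|J\cap J(\mathcal N)|-o(n).$$

In particular, a block tuned to the wrong channel does not contribute negative coherent information at first order.

*Proof.* For a subspace $\mathcal G$ of strings, let $D(\mathcal G)=n-H(A^n|E^n)$, evaluated on $\Pi_{\mathcal G}\Psi$. Then $D(0)=0$, and (5) gives
$$I(\mathcal N_{J,n})=\mathbb E\,H(K|E^n)_{\psi_f}=n_2-n_1-\mathbb E\,D(\mathcal S^\perp)+\mathbb E\,D(\mathcal S).\tag{6}$$
If $\mathcal G\subset\mathcal G'$ has codimension $r$, then $\Pi_{\mathcal G}\Psi$ is a mixture of $2^r$ Pauli conjugates of $\Pi_{\mathcal G'}\Psi$. Consequently
$$0\le D(\mathcal G')-D(\mathcal G)\le r.\tag{7}$$

We first bound $D(\mathcal S)$. On the space of all strings $X^x$ the value of $D$ is $nu$, and $\mathcal S$ contains a subspace of codimension $n_2$ in it. On the space of all $Z^z$ the value is $n(1-v)$, and the codimension is $n-n_1$. By (7),
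$$D(\mathcal S)\ge\max\{0,\ nu-n_2,\ n_1-nv\}\ge n\big[(u-y_2)_++(y_1-v)_+\big]-1,\tag{8}$$
where we used that at most one of the last two terms is positive.

Next we bound $D(\mathcal S^\perp)$. Fix $\delta>0$ and put
$$\xi=1-\max\{y_1,u\},\quad\zeta=\min\{y_2,v\},\quad\Delta=(\xi+\zeta-1)_+,\quad\eta=(\Delta-I(\mathcal N))_+ .$$
Thus $\Delta=|J\cap[u,v]|$. Before the circuit, $\mathcal S^\perp$ is the direct sum of a space of strings $X^x$ of dimension $n-n_1$ and a space of strings $Z^z$ of dimension $n_2$. Fix subspaces of these with dimensions
$$\lfloor n(\xi-\delta)_+\rfloor\qquad\text{and}\qquad\lfloor n(\zeta-\eta-\delta)_+\rfloor .$$
Let $\mathcal G_X$ and $\mathcal G_Z$ be their images under the circuit, and let $\mathcal G=\mathcal G_X\oplus\mathcal G_Z$. Following [17, 18], we write
$$\Pi_{\mathcal G}-\Pi_0=(\Pi_{\mathcal G_X}-\Pi_0)+(\Pi_{\mathcal G_Z}-\Pi_0)+(\Pi_{\mathcal G}-\Pi_{\mathcal G_X}-\Pi_{\mathcal G_Z}+\Pi_0).$$
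The three brackets keep the $X$-type, the $Z$-type and the mixed strings of $\mathcal G$. Any of these sets that is empty can be ignored. For the others, (4) and $\xi+\zeta-\eta\le1+I(\mathcal N)$ bound the inclusion probabilities by
$$2^{n(H(X|E)-1-\delta)},\qquad2^{n(H(Z|E)-1-\delta)},\qquad8\cdot2^{n(H(A|E)-1-\delta)}.$$

We apply Lemma 2 to each bracket separately. For the first we use $\psi^{AE}$ dephased in the phase basis, which has the same $X$-type terms and conditional entropy $H(X|E)$. For the second we dephase in the amplitude basis. We obtain $\mathbb E\|(\Pi_{\mathcal G}-\Pi_0)\Psi\|_1\le3\cdot2^{-\gamma n}$, and hence $\mathbb E\,D(\mathcal G)=O(1)$ by (F4). Then (7) gives
$$\mathbb E\,D(\mathcal S^\perp)\le n\big[(u-y_1)_++(y_2-v)_++\eta+2\delta\big]+O(1).\tag{9}$$

The part of $J$ below $u$ has length $(u-y_1)_+-(u-y_2)_+$, and the part above $v$ has length $(y_2-v)_+-(y_1-v)_+$. Inserting (8) and (9) in (6) therefore yields
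$$I(\mathcal N_{J,n})\ge n(\Delta-\eta-2\delta)-O(1).$$
Finally, $\Delta-\eta=\min\{\Delta,I(\mathcal N)\}\ge|J\cap J(\mathcal N)|$. No constant depends on $\mathcal N$, and $\delta$ was arbitrary. ∎

### 3.4 Achieving the rate region

A *profile* is a finite sum $\varphi=\sum_i\lambda_i\mathbf 1_{J_i}$, where the $J_i\subset[0,1]$ are intervals, $\lambda_i>0$ and $\sum_i\lambda_i\le1$.

**Theorem 5.** *Let $\mathcal W$ be a compound channel whose members have $I(\mathcal N)\ge0$. Suppose that a profile satisfies $\int_{J(\mathcal N)}\varphi\ge R>0$ for all $\mathcal N\in\mathcal W$. Then plain codes achieve $(R,\alpha)$ with*
$$2\alpha=\int_0^1\varphi-R .$$

*Proof.* Fix $0<\delta<R/2$. Out of $n$ channel uses, assign $\lfloor\lambda_in\rfloor$ to the CSS code of $J_i$, and send $|0\rangle$ through the rest. The tensor product of the resulting channels is a channel $\mathcal M_{\mathcal N}$ on $q=n\int\varphi+O(1)$ qubits. By Proposition 4 we can fix $n$ so large that $I(\mathcal M_{\mathcal N})\ge n(R-\delta)$ for all $\mathcal N\in\mathcal W$, and $q\le n(\int\varphi+\delta)$.

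Apply Proposition 3 with the largest $k\le nL(R-2\delta)$ for which $qL-k$ is even. The number of Hadamard gates satisfies
$$\frac{2t}{nL}\le\int_0^1\varphi-R+3\delta+o(1).$$
Averaged over all circuits and frozen values of both stages, the optimal error is at most $2^{-\gamma L}$ for each $\mathcal N\in\mathcal W$.

It remains to remove the randomness. Since $d$ is fixed, $\mathcal W$ contains an $L^{-2}$-net in diamond norm of size polynomial in $L$. The expected sum of the errors over the net tends to zero, so we can fix circuits and frozen values for which this sum tends to zero. On any other channel the receiver uses the decoder of a nearest net point. This adds at most $nL\cdot L^{-2}$ to the error. Letting $\delta\to0$ completes the proof. ∎

We now specialize to $\mathcal C(I)$. Every window contains an interval of length $I$. The set $\bigcup_j\Lambda_j$ agrees on $(0,1)$ with a set of period $I$, so each such interval meets it in length $w$. Thus the profiles
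$$\varphi=0,\qquad\varphi=\frac1m\sum_{j=1}^m\mathbf 1_{\Lambda_j},\qquad\varphi=\mathbf 1_{[0,1]}$$
give the three points in (2). Convex combinations of profiles are profiles, which proves the achievability part of Theorem 1.

## 4 Converse

In this section we show that every encoder has a profile, whatever gates it uses. We may assume that the sender measures all qubits she does not send, since this only enlarges the record. We fix a record. The state of $K$ and the set $\Omega$ of the $n+c$ remaining qubits is then pure.

### 4.1 The enclosing CSS code

**Lemma 6.** *The state of $\Omega$ is supported on a CSS code with at most $k+2t$ logical qubits.*

*Proof.* Initially this holds with $k$ logical qubits, since each ebit is stabilized by $X\otimes X$ and $Z\otimes Z$. Preparations, CNOT gates and Pauli gates preserve the number of logical qubits.

After an arbitrary gate on qubit $j$, keep only the vectors of $S_X$ and $S_Z$ that vanish at $j$. Each space loses at most one dimension.

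After an amplitude measurement of qubit $j$, keep the vectors of $S_X$ that vanish at $j$, and add the unit vector $e_j$ to $S_Z$. If $S_X$ loses a dimension, then $e_j$ was not orthogonal to $S_X$ and so was not in $S_Z$. Hence the number of logical qubits does not grow. The measured qubit factors out of the code and can be removed. Phase measurements are symmetric. ∎

For $T\subset\Omega$, let $a(T)$, $b(T)$ and $b'(T)$ be the dimensions of the subspaces of $S_Z^\perp$, $S_X$ and $S_Z$, respectively, that are supported in $T$. Put $g=a-b$. Then $g(\emptyset)=0$ and $g(\Omega)\le k+2t$.

**Lemma 7.** *Let $T\subset T'\subset\Omega$. Measure $T$ in the phase basis and $\Omega\setminus T'$ in the amplitude basis. Then $T'\setminus T$ is left in a CSS code with $g(T')-g(T)$ logical qubits. In particular, $0\le g(T')-g(T)\le|T'\setminus T|$.*

*Proof.* The stabilizers $X^x$ supported in $T'$ and $Z^z$ supported in $\Omega\setminus T$ commute with the measurements. Their restrictions to $T'\setminus T$ stabilize the remaining state up to signs. The restrictions span spaces of dimensions $b(T')-b(T)$ and $b'(\Omega\setminus T)-b'(\Omega\setminus T')$.

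By rank and nullity, $a(T)=|T|-\dim S_Z+b'(\Omega\setminus T)$. The second dimension therefore equals $|T'\setminus T|-a(T')+a(T)$. Subtracting both dimensions from $|T'\setminus T|$ gives the claim. ∎

### 4.2 Measurement channels

For $0\le u\le v\le1$, the channel $\mathcal T_{u,v}$ measures its input in the phase basis with probability $u$, measures it in the amplitude basis with probability $1-v$, and otherwise leaves it alone. It outputs the qubit and a flag naming the case. Its output dimension is $6$, and
$$I(\mathcal T_{u,v})=v-u,\qquad J(\mathcal T_{u,v})=[u,v].$$

Attach independent uniform numbers $\omega_j\in[0,1)$ to the $n$ transmitted qubits, and let $T_u=\{j:\omega_j<u\}$. Then $\mathcal T_{u,v}^{\otimes n}$ measures $T_u$ in the phase basis and the transmitted qubits outside $T_v$ in the amplitude basis. Let $F$ be the receiver's $c$ qubits. By Lemma 7, he is left with
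$$\ell=g(T_v\cup F)-g(T_u)$$
logical qubits, and
$$\ell\le g(T_v)-g(T_u)+c,\qquad\ell\le k+2t-g(T_u).\tag{10}$$
Given the flags and outcomes, the state has Schmidt rank at most $2^\ell$ with $K$. No decoder then has fidelity above $2^{\ell-k}$.

Define the nondecreasing polynomial $P(u)=\frac1n\mathbb E\,g(T_u)$. Differentiating the product measure gives
$$\frac{d}{du}\mathbb E\,a(T_u)=\sum_{j=1}^n\mathbb E\big[a(T_u\cup\{j\})-a(T_u\setminus\{j\})\big].$$
The bracket is the indicator that some $x\in S_Z^\perp$ with $x_j=1$ is supported in $T_u\cup\{j\}$. This event is increasing in $u$. The same argument applies to $b$. Hence $P(0)=0$ and
$$P'=\varphi_1-\varphi_2\ge0,\qquad\varphi_1,\varphi_2:[0,1]\to[0,1]\ \text{nondecreasing}.\tag{11}$$

### 4.3 Converse for the rate region

We test the code on the channels $\mathcal T_{u,u+I}\in\mathcal C(I)$ with $u$ in the set
$$U=\{jI,\ jI+\theta:\ 0\le j<m\}.$$
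Their windows are $\Gamma_{j-1}\cup\Lambda_j$ and $\Lambda_j\cup\Gamma_j$ for $1\le j\le m$. Note that $1-I\in U$.

**Lemma 8.** *Let $P(0)=0$ and let $P$ satisfy (11). If $P(u+I)-P(u)\ge R\ge0$ for all $u\in U$, then $R\le I$ and $P(1-I)\ge\kappa(R)$.*

*Proof.* Write $\varphi=P'$. Since $\varphi\le1$, we have $R\le I$. Put $x=P(1-I)-(m-1)R$.

For each $0\le j<m$, the interval $[0,1-I]$ is tiled by $\Gamma_j$ and $m-1$ of the windows. Hence $0\le\int_{\Gamma_j}\varphi\le x$. This settles the case $\theta=0$, so assume $\theta>0$. The window $\Gamma_{j-1}\cup\Lambda_j$ shows that $\int_{\Lambda_j}\varphi\ge R-x$ for $1\le j\le m$.

Denote the average over an interval by $\langle\cdot\rangle$. Since $\varphi_1$ and $\varphi_2$ are nonnegative and nondecreasing,
$$\langle\varphi\rangle_{\Lambda_1}+\sum_{j=1}^{m-1}\big(\langle\varphi\rangle_{\Lambda_{j+1}}-\langle\varphi\rangle_{\Gamma_j}\big)\le\langle\varphi_1\rangle_{\Lambda_1}+\sum_{j=1}^{m-1}\big(\langle\varphi_1\rangle_{\Lambda_{j+1}}-\langle\varphi_1\rangle_{\Lambda_j}\big)\le1 .$$
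It follows that
$$\frac{m(R-x)}{w}-\frac{(m-1)x}{\theta}\le1 .$$
As $m\theta+(m-1)w=1-I$, this reads $x\ge\theta(mR-w)/(1-I)$. Together with $x\ge0$, it proves the lemma. ∎

Suppose now that $(R,\alpha)$ violates (1). Then $R>0$, and we can choose $0<\delta<R/2$ such that $(R-2\delta,\alpha+\delta)$ violates it too. Consider a code with $(k-c)/n\ge R-\delta$ and $2t/n\le2\alpha+\delta$, and fix a record.

If $\mathbb E\ell\ge k-\delta n$ held on all test channels, then (10) would give
$$P(u+I)-P(u)\ge R-2\delta\quad(u\in U),\qquad P(1-I)\le2(\alpha+\delta).$$
This contradicts Lemma 8. So $\mathbb E\ell<k-\delta n$ on some test channel. By Lemma 7, changing one $\omega_j$ changes $\ell$ by at most one. The bounded differences inequality then bounds the fidelity on that channel by
$$e^{-\delta^2n/2}+2^{-\delta n/2}.$$

The distribution of the record does not depend on the channel. Averaging over it, the errors on the test channels sum to at least $1-o(1)$, so one of them is at least $1/(2m)-o(1)$. This completes the proof of Theorem 1. ∎

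For encoders without measurements or randomness there is only one record. For them the argument gives a strong converse: outside the region (1), the worst-case fidelity decays exponentially.

### 4.4 Other compound channels

Without entanglement assistance, Theorem 5 is optimal for every set of measurement channels.

**Proposition 9.** *Let $\mathcal W$ be a nonempty set of channels $\mathcal T_{u,v}$, and let $R>0$. Then $(R,\alpha)$ is achievable with $c=0$ if and only if, for every $\delta>0$, some profile satisfies*
$$\int_u^v\varphi\ge R-\delta\quad\text{for all }\mathcal T_{u,v}\in\mathcal W,\qquad\int_0^1\varphi\le R+2\alpha+\delta .$$

*Proof.* Sufficiency follows from Theorem 5. Conversely, take a code with error at most $\epsilon$, and average $P$ over the records, which preserves (11). The fidelity is at most $1/2$ when $\ell<k$, so $\Pr[\ell\ge k]\ge1-2\epsilon$. Hence
$$P(v)-P(u)\ge(1-2\epsilon)k/n,\qquad P(1)\le(k+2t)/n .$$
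Each set $\{\varphi_2\le y<\varphi_1\}$ is an interval. Therefore $\frac1M\sum_{j=0}^{M-1}\mathbf 1\{\varphi_2\le j/M<\varphi_1\}$ is a profile, and it is within $1/M$ of $P'$. Multiply it by $\min\{1,Rn/k\}$, and take $n$ and $M$ large. ∎

The cost of the full rate does not depend on flags in the output. Let $h$ be the binary entropy, let $h^{-1}$ take values in $[0,1/2]$, and write $p*p'=p(1-p')+p'(1-p)$.

**Proposition 10.** *Let $\mathcal W$ consist of the bit-flip and the phase-flip channel, each with flip probability $0<p<1/2$. Any pair achievable by codes with $c=O(n)$ satisfies*
$$R\le1-h\Big(p*h^{-1}\big(\tfrac12(1-R-2\alpha)_+\big)\Big).$$
*For such codes, the rate $I=1-h(p)$ is achievable exactly when $\alpha\ge(1-I)/2$.*

*Proof.* Put $\mu(y)=h(p*h^{-1}(y))$ for $y\le1$, and $\mu(y)=y$ for $y\ge1$. Let $e$ be the vector of $n$ independent flips. Mrs. Gerber's lemma [27] says that $\mu$ is convex on $[0,1]$, and that $H(e+s)\ge n\mu(H(s)/n)$ for any independent $n$-bit vector $s$. Since $\mu(y)\ge y$ with equality at $1$, the extended function is convex with slopes in $[0,1]$. It is also strictly increasing.

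Fix a record and consider bit flips. Extend $e$ by zeros on $F$, let $s$ be uniform in $S_X$, and put $r_X=\dim S_X$. Conditioning on the part $s_F$ of $s$ gives
$$H(e+s)\ge H(s_F)+n\mu\Big(\frac{r_X-H(s_F)}n\Big)\ge n\mu(r_X/n).$$

By Lemma 6, the noise $X^{e+s}$ produces the same output $\rho^{K\Omega}$ as $X^e$. Uniformly random flips on all of $\Omega$ would produce a separable state $\sigma$, which satisfies $\sigma\le\mathbb 1\otimes\sigma^\Omega$. By this inequality and data processing for the relative entropy,
$$I(K\rangle\Omega)_\rho\le D(\rho\|\sigma)\le n+c-H(e+s).$$

A reliable code has $k\le n+c=O(n)$. By the quantum Fano inequality, the left side is then at least $k-o(n)$ on average over records. Thus
$$(k-c)/n\le1-\mathbb E\,\mu(r_X/n)+o(1).$$
Phase flips give the same bound with $r_Z=\dim S_Z$, and Lemma 6 gives $r_X+r_Z\ge n-(k-c)-2t$.

Average the two bounds and use convexity. The stated inequality follows because $y+\mu(\frac12(1-y-2\alpha)_+)$ is increasing in $y$. Since $\mu(0)=h(p)$, rate $1-h(p)$ forces $2\alpha\ge h(p)$. Theorem 1 shows that this suffices. ∎

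## 5 Universal polar codes for quantum channels

In this section we make the codes efficient. As in the classical scheme of Şaşoğlu and Wang [3], a stage of fixed size provides universality and Arıkan's transform makes the error small. The polar stage is that of [5], and it adds no Hadamard gates.

**Theorem 11.** *Let $(R,\alpha)$ satisfy (1), and let $0<\delta<R$ and $0<\beta<1/2$. There is an $n_0$ such that, for all large powers of two $L$, there is a code of length $n=n_0L$ with*
$$k-c\ge(R-\delta)n,\qquad t\le(\alpha+\delta)n,\qquad c=o(n),$$
*and error at most $2^{-n^\beta}$ on all of $\mathcal C(I)$. The encoder is a fixed circuit of $O(n\log n)$ CNOT, Pauli and Hadamard gates. The decoder takes $O(n\log n)$ steps, each an arithmetic operation or a quantum operation on a system of bounded size. The constants may depend on $I,d,R,\alpha$ and $\delta$.*

*Proof.* Put $z=\min\{1/2,\delta/5\}$ and choose $\beta<\beta_1<\beta_2<1/2$. Theorem 1 provides a plain $(n_0,k_0,0,t_0)$ code with
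$$k_0/n_0\ge R-\delta/2,\qquad t_0/n_0\le\alpha+\delta,$$
and error at most $z^2/4$. We use $L$ copies of it. For each $j\le k_0$, one polar transform of length $L$ feeds the $j$th inputs of all copies.

Insert an independent uniformly random Pauli gate on every wire between the two stages. The receiver undoes it after decoding the inner code. Each copy then becomes a Pauli channel on $k_0$ qubits whose probability of no error is its entanglement fidelity. So each polar block sees i.i.d. Pauli noise. Its bit flips and its phase flips define binary symmetric channels with Bhattacharyya parameters at most $z$.

Let $z_i(z)$ be the erasure probability of the $i$th synthesized channel of the binary erasure channel with parameter $z$. It bounds the Bhattacharyya parameter of the $i$th amplitude channel [1]. The transform acts on phase errors by its transpose, which reverses the order of the indices. Hence $z_{L+1-i}(z)$ bounds the parameter of the $i$th phase channel.

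Call $i$ good for amplitude, or for phase, if the respective bound is at most $2^{-L^{\beta_2}}$. By [1, 28], each good set has size $(1-z)L+o(L)$, and only $o(L)$ of the $z_i(z)$ lie in $(2^{-L^{\beta_2}},1/2]$.

Indices good for both carry the message. An index bad for exactly one basis is frozen in that basis. An index bad for both carries half of an ebit. The net number of qubits per block is then $(1-2z)L+o(L)$, which gives the claimed rate.

Moreover, $z_i(z)+z_{L+1-i}(1-z)=1$ by induction on $L$. Since each $z_i$ is increasing and $z\le1/2$, one of $z_i(z)$ and $z_{L+1-i}(z)$ is at most $1/2$. Thus only $o(L)$ indices are bad for both, and $c=o(n)$.

The receiver inverts the polar transforms and measures the frozen qubits and the ebits. This reveals the transformed bit and phase errors on the respective bad sets. Two classical successive cancellation decoders per block recover the remaining errors. The expected error is at most $2k_0L\,2^{-L^{\beta_2}}$.

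Finally, $\mathcal C(I)$ has a $2^{-L^{\beta_1}}$-net of size $2^{O(L^{\beta_1})}$. As in Theorem 5, we fix Pauli gates for which the sum of the errors over the net is at most its expectation, and decode for a nearest net point. On every channel the error is then at most
$$2^{O(L^{\beta_1})}\cdot2k_0L\,2^{-L^{\beta_2}}+n\,2^{-L^{\beta_1}}\le2^{-n^\beta}$$
for large $L$. The inner stage takes $O(L)$ steps and the polar stage $O(k_0L\log L)$. ∎

## 6 Conclusions and outlook

### 6.1 Further directions

The inner code of Theorem 11 comes from random coding, and its size may be large when $\delta$ is small. A recursive construction with the same Hadamard count would be more practical.

The converse of Theorem 1 uses flagged outputs. For channels with qubit output, Proposition 10 gives the cost of the full rate, but we do not know the rest of the trade-off. We have also considered only the symmetric coherent information. Reaching the regularized compound capacity may require further gates to shape the input.

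### 6.2 Conclusion

We determined how many gates beyond CSS operations an encoder needs to serve all qubit-input channels of a given symmetric coherent information, for an informed receiver and fixed output dimension $d\ge6$. The result explains the difficulty met in [8]: CNOT gates cannot align amplitude and phase at full rate, even for two channels and with entanglement assistance. Freezing pairs of inputs with one Hadamard gate each removes the obstruction. Together with suitably tuned CSS blocks, it does so at the least possible cost at every rate.

## Bibliography

[1] E. Arıkan, Channel polarization, IEEE Trans. Inf. Theory 55, 3051 (2009).

[2] S. H. Hassani, R. Urbanke, Universal polar codes, arXiv:1307.7223.

[3] E. Şaşoğlu, L. Wang, Universal polarization, arXiv:1307.7495.

[4] C. Hirche, C. Morgan, M. M. Wilde, Polar codes in network quantum information theory, arXiv:1409.7246.

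[5] J. M. Renes, F. Dupuis, R. Renner, Efficient quantum polar coding, arXiv:1109.3195.

[6] M. M. Wilde, J. M. Renes, Quantum polar codes for arbitrary channels, arXiv:1201.2906.

[7] J. M. Renes, D. Sutter, F. Dupuis, R. Renner, Efficient quantum polar codes requiring no preshared entanglement, arXiv:1307.1136.

[8] C. Hirche, Polar codes in quantum information theory, arXiv:1501.03737.

[9] I. Bjelaković, H. Boche, J. Nötzel, Quantum capacity of a class of compound channels, Phys. Rev. A 78, 042331 (2008).

[10] J. Rizzo, F. Girardi, L. Lami, J. Eisert, L. Leone, Universal quantum coding, arXiv:2609.38038.

[11] F. Dupuis, A. Goswami, M. Mhalla, V. Savin, Polarization of quantum channels using Clifford-based channel combining, arXiv:1904.04713.

[12] R. Alexander, S. Gvirtz-Chen, N. Koukoulekidis, D. Jennings, General entropic constraints on CSS codes within magic distillation protocols, arXiv:2211.07535.

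[13] O. Shaya, Z. Baghali Khanian, Quantum capacity with incoherent codes, arXiv:2611.32514.

[14] The capacity of CSS and stabilizer codes over Pauli channels, arXiv:2612.20408.

[15] M. Hamada, Reliability of Calderbank–Shor–Steane codes and security of quantum key distribution, J. Phys. A 37, 8303 (2004).

[16] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, Capacities of quantum erasure channels, Phys. Rev. Lett. 78, 3217 (1997).

[17] P. Colomer, A. Winter, Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks, arXiv:2304.12114.

[18] H.-C. Cheng, L. Gao, M. Berta, Quantum broadcast channel simulation via multipartite convex splitting, arXiv:2304.12056.

[19] M. Beverland, E. Campbell, M. Howard, V. Kliuchnikov, Lower bounds on the non-Clifford resources for quantum computations, Quantum Sci. Technol. 5, 035009 (2020).

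[20] S. Bravyi, B. Terhal, A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes, New J. Phys. 11, 043029 (2009).

[21] N. Delfosse, G. Zémor, Upper bounds on the rate of low density stabilizer codes for the quantum erasure channel, Quantum Inf. Comput. 13, 793 (2013).

[22] M. Berta, M. Christandl, R. Colbeck, J. M. Renes, R. Renner, The uncertainty principle in the presence of quantum memory, Nature Phys. 6, 659 (2010).

[23] M. Tomamichel, R. Colbeck, R. Renner, A fully quantum asymptotic equipartition property, IEEE Trans. Inf. Theory 55, 5840 (2009).

[24] R. Renner, Security of quantum key distribution, arXiv:quant-ph/0512258.

[25] A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. 347, 291 (2016).

[26] P. Hayden, M. Horodecki, A. Winter, J. Yard, A decoupling approach to the quantum capacity, Open Syst. Inf. Dyn. 15, 7 (2008).

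[27] A. D. Wyner, J. Ziv, A theorem on the entropy of certain binary sequences and applications I, IEEE Trans. Inf. Theory 19, 769 (1973).

[28] E. Arıkan, E. Telatar, On the rate of channel polarization, Proc. IEEE ISIT (2009).
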